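# Strong convergence in dynamic programming: what the stationary strategies determine

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with total reward Markov decision processes on a countable state space. Van Hee and Van der Wal (1976) study processes in which the reward expected after time $n$ vanishes uniformly over all strategies. They call these strongly convergent, and they bound the error of successive approximations by the rate of this convergence. The condition is hard to verify, since it involves all time-inhomogeneous products of transition matrices. A stationary strategy, by contrast, gives an ordinary Markov chain. We ask how much of the rate can be read off from these chains.

Let $h$ be an excessive function, for instance the maximal total absolute reward or the indicator of not yet being absorbed. Let $u_n$ be the supremum of $\mathbb E\,h(X_n)$ over all strategies, and $y_n$ the supremum over the pure stationary ones. We prove that

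$$u_{t+2m}\le 2\sqrt{u_t\,y_m},$$

whatever the number of states and actions, and without compactness or recurrence assumptions.

This inequality leads to an answer, exact up to absolute constants, for every log-concave rate. Let $a(t)=e^{I(t)}$, with $I$ concave, nondecreasing and unbounded, $I(0)=0$ and $I(t)\le t$. Put

$$N(m):=m+\int_0^m\log\frac{1+mI'(t)}{1+I(2m)-I(m)}\,dt .\tag{1.1}$$

Suppose that $y_k\le 1/a(k)$ for all $k$. Then $u_n\le 11/a(m)$ as soon as $n\ge 48N(m)$ (theorem 3). Under the same hypothesis there are models with $u_n\ge 1/a(m)$ for all $n\le N(m)/20$ (theorem 4). As a consequence, such a rate always passes from the stationary strategies to all strategies, up to a constant factor and a linear change of time, if and only if

$$1+\log\frac{a(2t)}{a(t)}=O\Big(1+\log\frac{a(4t)}{a(2t)}\Big)$$

(theorem 5). Polynomial and stretched exponential rates satisfy this criterion, but some log-concave rates do not. The same results hold for the tail sums $\sum_{k\ge n}\mathbb E\,h(X_k)$. In section 6 we derive the worst-case number of successive approximations.

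Earlier comparisons of this kind concern expected totals or geometric rates. Veinott (1969) showed for finite models that transience of the stationary strategies implies geometric transience of all strategies. Van Hee and Wessels (1978) characterize the geometric case on countable spaces. By Blackwell (1965, 1967) and Ornstein (1969), stationary strategies suffice for discounted and for positive rewards. This gives $u_n\sum_{k\le n}\alpha^k\le\sum_k\alpha^ky_k$ for $0<\alpha<1$. It follows that $y_n\to0$ implies $u_n\to0$, but the bound is never better than order $1/n$.

Under compactness and continuity conditions, qualitative equivalences between uniform stability properties are given by Cavazos-Cadena and Hernández-Lerma (1992), Dufour and Prieto-Rumeau (2023) and Zhang and Zheng (2024). Zhang, Ji and Du (2022) compare stationary and nonstationary strategies over a finite horizon, with factors depending on the size of the model. Log-concave rates are the usual class in the subgeometric theory of a single chain, see Douc et al. (2004). We know of no earlier dimension-free comparison for the rates between $1/n$ and the geometric ones.

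Our notation goes back to Hordijk (1974). The *state space* $S$ is countable and $\mathcal P$ is a nonempty set of transition matrices on $S$. Rows, which we also call *actions*, may be chosen independently: if every row of a matrix is the corresponding row of some member of $\mathcal P$, then the matrix belongs to $\mathcal P$. A *strategy* is a sequence $R=(P_0,P_1,\dots)$ in $\mathcal P$, and $\mathbb E_Rf(X_n)=P_0\cdots P_{n-1}f$. It is *stationary* if all $P_n$ are equal, so stationary strategies are not randomized. Rewards will be needed only in section 6.

For $f\ge0$ we write $\Gamma f:=\sup_PPf$. A function $h:S\to[0,\infty)$ is *excessive* if $\Gamma h\le h$. For a fixed excessive $h$ we define:

i) $u_n:=\sup_R\mathbb E_Rh(X_n)$ and $y_n:=\sup_PP^nh$;

ii) $\hat u_n:=\sup_R\sum_{k\ge n}\mathbb E_Rh(X_k)$ and $\hat y_n:=\sup_P\sum_{k\ge n}P^kh$.

All four sequences are nonincreasing. Backward induction gives $u_n=\Gamma^nh$, so every $u_n$ is excessive. Suprema, limits and inequalities between functions are pointwise, and logarithms are natural unless a base is shown.

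## 2. An interpolation inequality

In this section no rate is assumed. The stationary strategy in the proofs below solves, in each state, a finite horizon problem whose horizon depends on that state. The weighted maximum which selects the horizon is of the kind used by Rota and Strang (1960) to construct norms.

**Lemma 1.**

Let $M$ be a nonnegative matrix and $\rho\ge1$. Let $f,g\ge0$ satisfy $Mf\le f$ and $g\le\max(f,\rho Mg)$. Then

$$g\le\rho^m(f+M^mg),\qquad m=0,1,2,\dots$$

**Proof:**

The case $m=0$ is trivial. If the inequality holds for $m$, then $\rho Mg\le\rho^{m+1}(f+M^{m+1}g)$, and $f$ has the same upper bound. □

**Theorem 1.**

For all integers $t,m\ge0$ we have $u_{t+2m}\le2\sqrt{u_t\,y_m}$.

**Proof:**

For $m=0$ this follows from $u_t\le h=y_0$. Let $m\ge1$, fix $\beta\ge1$ and $\gamma>1$, and define

$$g:=\max_{0\le k\le2m}\beta^ku_{t+k}\le\beta^{2m}h .$$

If $g(i)>u_t(i)$, the maximum in state $i$ is attained at some $k\ge1$. Since $u_{t+k}=\Gamma u_{t+k-1}$, we can choose row $i$ of $P$ such that $u_{t+k}(i)\le\gamma Pu_{t+k-1}(i)$. Then $g(i)\le\gamma\beta Pg(i)$. The other rows of $P$ are chosen arbitrarily.

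Now $g\le\max(u_t,\gamma\beta Pg)$, and lemma 1 gives

$$\beta^{2m}u_{t+2m}\le g\le(\gamma\beta)^m(u_t+\beta^{2m}y_m).$$

Letting $\gamma\downarrow1$ we obtain

$$u_{t+2m}\le\beta^{-m}u_t+\beta^my_m\qquad\text{for all }\beta\ge1.\tag{2.1}$$

In a state where $u_t\ge y_m$, the infimum of the right side over $\beta$ is $2\sqrt{u_ty_m}$. In the other states $u_{t+2m}\le u_t\le\sqrt{u_ty_m}$. □

The first assertion of the next theorem is a case of the results of Blackwell and Ornstein mentioned above. The proof of the second assertion also yields it.

**Theorem 2.**

We have $\hat u_0=\hat y_0$. In every state where this number is finite, $\hat u_{t+2m}\le2\sqrt{\hat u_t\,\hat y_m}$ for all integers $t,m\ge0$.

**Proof:**

Fix $0<\alpha<1$ and put $f_n:=\sup_R\sum_{k\ge n}\alpha^k\mathbb E_Rh(X_k)\le h/(1-\alpha)$. The optimality equations and the excessiveness of $h$ give

$$f_0=h+\alpha\Gamma f_0,\qquad f_n=\alpha\Gamma f_{n-1},\qquad f_n\le f_{n-1}\le f_n+h\qquad(n\ge1).$$

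Let $\beta\ge1$, $1<\gamma<1/\alpha$ and $g:=\max_{0\le k\le2m}\beta^kf_{t+k}$. In state $i$ take a maximizing $k$, and put $n=t+k$ and $n'=\max(n-1,0)$. Choose row $i$ of $P$ such that $\Gamma f_{n'}(i)\le\gamma Pf_{n'}(i)$.

Both for $n=0$ and for $n\ge1$ we get $f_n(i)\le h(i)+\gamma\alpha Pf_n(i)$. Hence $g\le\beta^{2m}h+\gamma\alpha Pg$. Since $g$ is bounded by a multiple of $h$ and $\gamma\alpha<1$, iteration yields

$$g\le\beta^{2m}\sum_{k\ge0}P^kh .\tag{2.2}$$

For $t=m=0$ this gives $f_0\le\hat y_0$. Letting $\alpha\uparrow1$ proves the first assertion, and with it the case $m=0$ of the second.

The choice of $P$ also gives $g\le\max(f_t,\gamma\beta\alpha Pg)$. Apply lemma 1 with $M=\alpha P$, and note that $P^mg\le\beta^{2m}\hat y_m$ by (2.2). The result is

$$f_{t+2m}\le\gamma^m(\beta^{-m}\hat u_t+\beta^m\hat y_m).$$

Let $\gamma\downarrow1$ and then $\alpha\uparrow1$. This gives (2.1) for the pair $(\hat u,\hat y)$, and we conclude as in theorem 1. □

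**Corollary 1.**

Fix a state. The following statements hold for $(u,y)$, and also for $(\hat u,\hat y)$ if $\hat y_0<\infty$.

i) If $y_n\to0$, then $u_n\to0$.

ii) $u_n\le4\prod_{j\ge1}\big(y_{\lfloor n/2^{j+1}\rfloor}\big)^{2^{-j}}$.

iii) Let $b$ be positive and nondecreasing on $(0,\infty)$, with $b(2t)\le Db(t)$. If $y_k\le c/b(k+1)$ for all $k$, then $u_n\le4D^3c/b(n)$ for all $n\ge1$.

**Proof:**

Statement i) follows from $u_{2m}\le2\sqrt{u_0y_m}$. For ii), iterate $u_n\le2\sqrt{u_{\lfloor n/2\rfloor}\,y_{\lfloor n/4\rfloor}}$ and use $u_0=y_0$. For iii), note that $y_{\lfloor n/2^{j+1}\rfloor}\le cD^{j+1}/b(n)$ and $\sum_{j\ge1}(j+1)2^{-j}=3$. □

In particular, $y_k\le c(k+1)^{-p}$ for all $k$ implies $u_n\le4\cdot8^p\,c\,n^{-p}$, for every $p>0$.

## 3. The rate of convergence

In this section and the next two, a *rate* is a function $a=e^I$ on $[0,\infty)$, where $I$ is concave, nondecreasing and unbounded, $I(0)=0$ and $I(t)\le t$. The right derivative $\lambda$ of $I$ is nonincreasing, and $0<\lambda\le1$. We put

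$$\delta(t):=1+I(2t)-I(t).$$

For a given real $m\ge1$ we write

$$m_l:=2^{-l}m,\qquad \varphi(t):=\log\frac{1+m\lambda(t)}{\delta(m)}\quad(0\le t\le m).$$

Thus $N(m)=m+\int_0^m\varphi$. By concavity $\varphi\ge0$, and by Jensen's inequality

$$m\le N(m)\le m\big(1+\log(1+\log a(m))\big).\tag{3.1}$$

**Theorem 3.**

Let $a$ be a rate, and suppose that in some state $y_k\le c/a(k)$ for all $k\ge0$. Then in that state, for every $m\ge1$,

$$u_n\le\frac{11c}{a(m)}\qquad\text{whenever } n\ge48N(m).$$

The same holds for the pair $(\hat u,\hat y)$.

**Proof:**

We use only monotonicity, the equality $u_0=y_0$ and the interpolation inequality, so both pairs are covered.

Put $\ell_n:=\log(4c/u_n)$. This sequence is nondecreasing, $\ell_0\ge0$, and

$$\ell_{t+2k}\ge\tfrac12\big(\ell_t+I(k)\big).$$

Taking $k=\lceil x\rceil$ we see that, for real $x\ge1$, any upper bound on the deficit $I(x)-\ell_n$ is halved within $4x$ further steps.

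We proceed in phases, with decreasing index $l\ge0$. Phase $l$ starts with $\ell_n\ge I(m_{l+1})-1$ and ends with $\ell_n\ge I(m_l)-1$. Only the phases with $m_l>1$ are needed, because $I(x)-1\le0\le\ell_0$ for $x\le1$.

In phase $l$ we take $x=2m_l$. At the start the deficit is at most $\delta(m_l)+\delta(m_{l+1})$. The phase is complete when the deficit is at most $\delta(m_l)$. So it takes at most

$$1+\log_2\Big(1+\frac{\delta(m_{l+1})}{\delta(m_l)}\Big)$$

halvings, each of at most $8m_l$ steps.

By concavity, $\delta(m)\le2^l\delta(m_l)$, and $\delta(m_{l+1})\le1+m\lambda(t)$ for $t<m_{l+1}$. For such $t$ we therefore have

$$1+\frac{\delta(m_{l+1})}{\delta(m_l)}\le2^{l+1}e^{\varphi(t)} .$$

Average the resulting bound over the interval $(m_{l+2},m_{l+1})$, which has length $m_l/4$. The duration of phase $l$ is then seen to be at most

$$8m_l(l+2)+\frac{32}{\log2}\int_{m_{l+2}}^{m_{l+1}}\varphi(t)\,dt .$$

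The sum over $l\ge0$ is at most $48m+47\int_0^m\varphi\le48N(m)$. After phase $0$ we have $u_n\le4ec/a(m)\le 11c/a(m)$. □

## 4. Slowly converging models

In this section we show that $N(m)$ is the right order of magnitude for every rate $a$ and every $m\ge1$. The models are ladders on which climbing is risky and descending takes time. A nonstationary strategy can climb to the top and descend all the way. A stationary strategy which turns back must repeat a single rung.

For $j=0,1,2,\dots$ let $t_j$ be the length of the interval $\{t\ge0:\lambda(t)>2^{-j}\}$. Then $0=t_0\le t_1\le\dots\le\infty$. If $t_j<\infty$, put

$$I_j^*:=\max_{t\ge0}\big(I(t)-2^{-j}t\big)=I(t_j)-2^{-j}t_j .$$

If $t_{j+1}<\infty$, evaluation at $t_j$ shows that

$$I^*_{j+1}-I^*_j\ge2^{-j-1}t_j .\tag{4.1}$$

The following lemma selects the rungs.

**Lemma 2.**

Let $B\ge6$ and $N(m)\ge(8+\log B)m$. Then there are integers $0\le j_0<j_1$ with $4\le t_{j_0}\le t_{j_1}<\infty$ such that

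$$I^*_{j_1}\le I(m)-B+1,\qquad\sum_{j_0\le j<j_1}t_j\ge N(m)-(8+\log B)m .$$

**Proof:**

Write $\delta=\delta(m)$, and let $J$ be the largest integer with $2^J\le m/(B\delta)$. If $J<0$, then $\varphi\le\log(1+B)$, contrary to the assumption. So $J\ge0$. For $j\le J$ we have $\lambda(2m)\le(\delta-1)/m<2^{-j}$, and hence $t_j\le2m$.

Let $\nu(t)$ be the number of $j\in\{0,\dots,J\}$ with $\lambda(t)>2^{-j}$. Since $\lambda\le1$, we have

$$\lambda(t)\le2^{\nu(t)-J}<2^{\nu(t)+1}B\delta/m .$$

Thus $\varphi\le\log3B+\nu$, and integration gives

$$\sum_{j=0}^Jt_j\ge N(m)-(1+\log3B)m>5m .\tag{4.2}$$

The terms with $t_j<(B-1)2^j$ add up to at most $2m$. So there is a largest $j_1\le J$ with $t_{j_1}\ge(B-1)2^{j_1}$. Let $j_0\le j_1$ be the smallest index with $t_{j_0}\ge4$.

The terms of (4.2) with $j<j_0$ add up to at most $4(J+1)\le4\cdot2^J\le m$. The term $j=j_1$ is at most $2m$, and the terms with $j>j_1$ add up to at most $2m$. The remaining sum is therefore positive, so that $j_0<j_1$. It is also at least $N(m)-(6+\log3B)m$, which gives the asserted lower bound.

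Finally, if $t_{j_1}\le m$, then $I^*_{j_1}\le I(m)-(B-1)$ by the choice of $j_1$. If $m<t_{j_1}\le2m$, then

$$I^*_{j_1}\le I(2m)-2^{-j_1}m\le I(m)+\delta-1-B\delta\le I(m)-B .\qquad□$$

**Theorem 4.**

Let $a$ be a rate, $m\ge1$, $K\ge1$ and $C_K:=1+\frac18\log(2+\log60K)$.

i) If $N(m)\ge8C_Km$, there is a finite model, with at most two actions per state, such that in its initial state

$$y_k\le\frac1{a(k)}\ \text{ for all }k,\qquad u_n\ge\frac K{a(m)}\ \text{ for all }n\le\frac{N(m)}8-C_Km .$$

ii) For every $m\ge1$ there is a model such that in its initial state $y_k\le1/a(k)$ for all $k$, and $u_n\ge1/a(m)$ for all $n\le N(m)/20$.

Both statements also hold for $(\hat u,\hat y)$. In all these models there is an absorbing state $\Delta$ with $h(\Delta)=0$, and $h$ is constant elsewhere.

**Proof:**

i) Apply lemma 2 with $B=2+\log60K$. Let $\kappa=0$ for the pair $(u,y)$ and $\kappa=1$ for the pair $(\hat u,\hat y)$. Define

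$$L_j:=1+I_j^*+\kappa j\log2\qquad(j_0\le j\le j_1),$$

$$q_j:=L_{j+1}-L_j,\qquad d_j:=\lfloor2^jq_j\rfloor\qquad(j_0\le j<j_1).$$

By (4.1), $2^jq_j\ge t_j/2\ge2$. Hence $d_j\ge2$ and $d_j\ge2^{j-1}q_j\ge t_j/4$.

The model has an initial state, *levels* $j_0,\dots,j_1$, some auxiliary states and $\Delta$. Its transitions are as follows, with all remaining probability going to $\Delta$.

- The initial state leads to level $j_0$ with probability $e^{-L_{j_0}}$.
- At level $j<j_1$, the action *up* leads to level $j+1$ with probability $e^{-q_j}$.
- At level $j+1>j_0$, the action *down* leads with certainty to level $j$ in $d_j-1$ steps, through auxiliary states of its own.
- At level $j_0$, the action *down* leads to $\Delta$.

Off $\Delta$ we put $h=1$ if $\kappa=0$, and $h=1/5$ if $\kappa=1$.

Consider a stationary strategy, and let $p_k$ be its probability of not being absorbed at time $k$. It climbs to the first level at which it prescribes *down*. During the climb it is at level $j$ at time $k_j=j-j_0+1$, with probability $e^{-L_j}$. Since $2^{-j}k_j\le2^{-j}(j+1)\le1$,

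$$e^{-L_j}\le2^{-\kappa j}\exp(-I_j^*-2^{-j}k_j)\le2^{-\kappa j}/a(k_j).\tag{4.3}$$

If it prescribes *down* at level $j_0$, it is absorbed at the next step. If it first does so at level $j+1$, it cycles between levels $j$ and $j+1$ with period $d_j$. For $k\ge k_j$ we then have, using $q_j/d_j\ge2^{-j}$,

$$p_k=\exp\Big(-L_j-q_j\Big\lceil\frac{k-k_j}{d_j}\Big\rceil\Big)\le2^{-\kappa j}\exp(-I_j^*-2^{-j}k)\le\frac{2^{-\kappa j}}{a(k)} .\tag{4.4}$$

For $\kappa=0$ this proves $y_k\le1/a(k)$.

For $\kappa=1$ consider $\sum_{k'\ge k}p_{k'}$. Time $0$ contributes only if $k=0$, and then it contributes $1$. The climb contributes at most $2/a(k)$, by (4.3). The cycling contributes at most $2/a(k)$, by the middle bound in (4.4) and the inequality $1-e^{-x}\ge x/2$ on $[0,1]$. Hence $\hat y_k\le1/a(k)$.

Now consider the strategy which chooses *up* before time $k_{j_1}$ and *down* from then on. With probability $e^{-L_{j_1}}$ it is still unabsorbed at time

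$$n_*:=1+\sum_{j_0\le j<j_1}d_j\ \ge\ \frac{N(m)}4-2C_Km .$$

By lemma 2, $e^{-L_{j_1}}\ge2^{-\kappa j_1}\,60K/a(m)$. This settles the case $\kappa=0$. For $\kappa=1$ we have $n_*\ge d_{j_1-1}\ge2^{j_1-2}\log2\ge2^{j_1}/6$. So for $n\le n_*/2$,

$$\hat u_n\ge\frac15\cdot\frac{n_*}2\,e^{-L_{j_1}}\ge\frac K{a(m)} .$$

ii) If $m\le N(m)/20$, apply i) with $K=1$ and note that $C_1<5/4$.

Otherwise take an uncontrolled chain which moves through the states $0,1,2,\dots$ until it is absorbed. For $(u,y)$, let it survive until time $k$ with probability $1/a(k)$, and put $h=1$ off $\Delta$. For $(\hat u,\hat y)$, note that $\pi_k:=1/a(k)-1/a(k+1)$ is positive and nonincreasing, because $1/a$ is convex and strictly decreasing. Let the chain survive until time $k$ with probability $\pi_k/\pi_0$, and put $h=\pi_0$ off $\Delta$. In both cases the two sequences of the pair equal $1/a(k)$. □

## 5. Inherited rates

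We call a rate $a$ *inherited* if the following holds for every model, every excessive function and every state: if $y_k=O(1/a(k))$, then $u_n=O(1/a(\theta n))$ for some $\theta>0$. The constants may depend on the model, on $h$ and on the state. In this section we determine which of the rates defined in section 3 are inherited.

**Theorem 5.**

For a rate $a$ the following statements are equivalent:

i) there is a $D\ge1$ such that $\delta(t)\le D\,\delta(2t)$ for all $t>0$;

ii) $N(m)/m$ is bounded on $[1,\infty)$;

iii) $a$ is inherited;

iv) $a$ is inherited when $(u,y)$ is replaced by $(\hat u,\hat y)$.

If they hold, $\theta$ can be chosen to depend on $D$ only.

**Proof:**

Assume i). For $m_{l+1}\le t<m_l$, concavity gives

$$1+m\lambda(t)\le2^{l+2}\delta(m_{l+2})\le(2D)^{l+2}\delta(m).$$

Integration yields $N(m)\le m(1+3\log2D)$, which is ii).

Conversely, $\varphi(t)\ge\log\big(\delta(m/2)/\delta(m)\big)$ for $t<m/2$. So ii) gives i) for $t\ge\frac12$. For smaller $t$ we have $1\le\delta(t)\le\frac32$, and i) is automatic.

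If $N(m)\le D'm$ for all $m\ge1$, apply theorem 3 with $m=n/(48D')$. This proves iii) and iv), with $\theta=1/(48D')$.

Suppose finally that ii) fails. For $l=1,2,\dots$ put $K_l=l2^l$, and choose $\mu_l\ge1$ such that

$$N(\mu_l)/8-C_{K_l}\mu_l\ge l\mu_l+1 .$$

Take disjoint copies of the models of theorem 4 i) belonging to $(\mu_l,K_l)$. Add a new initial state, which leads to the initial state of the $l$-th copy with probability $2^{-l}$. Give $h$ the same positive value there as in the copies.

In the new state, $y_k\le1/a(k-1)\le e/a(k)$ for $k\ge1$. On the other hand, for $n_l=\lceil l\mu_l\rceil$,

$$u_{n_l}\ge u_{n_l+1}\ge\frac{2^{-l}K_l}{a(\mu_l)}\ge\frac l{a(n_l/l)} .$$

Thus $u_na(\theta n)$ is unbounded for every $\theta>0$, and iii) fails. The same construction with $(\hat u,\hat y)$ shows that iv) fails. □

Condition i) holds if $a(2t)/a(t)$ is bounded. It also holds if $\lambda(2t)/\lambda(t)$ is bounded away from zero. Examples are $(1+t/p)^p$ with $p>0$, and $\exp((1+t)^\gamma-1)$ with $0<\gamma\le1$.

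For a rate which is not inherited, let $T_0=2$ and $T_l=T_{l-1}^4$. Take $\lambda=1$ on $[0,2)$ and $\lambda=T_l^{-1/2}$ on $[T_{l-1},T_l)$. Then $\delta(T_l)\le2$, and so

$$N(T_l)\ge T_l\log\big(\tfrac12\sqrt{T_l}\big).$$

Since $\log a(T_l)\le T_l$, this example also attains the order of the upper bound in (3.1).

## 6. Successive approximations and absorbing models

In this section there is a reward $r_P(i)$, which depends only on $i$ and on row $i$ of $P$. We write $r_k:=r_{P_k}(X_k)$ and assume that

$$z:=\sup_R\sum_{k\ge0}\mathbb E_R|r_k|<\infty .$$

For a scrap function $s$ and weights $b_k\ge1$, which may depend on the initial state, define

$$v:=\sup_R\sum_{k\ge0}\mathbb E_Rr_k,\qquad v_n^s:=\sup_R\mathbb E_R\Big[\sum_{k<n}r_k+s(X_n)\Big],\qquad z_b:=\sup_R\sum_{k\ge0}b_k\,\mathbb E_R|r_k| .$$

Of the two conditions of Van Hee and Van der Wal (1976), we treat the stronger one: $z_b<\infty$ for some nondecreasing $b_k\to\infty$. By their theorems 1 and 3, applied to $|r|$, it is equivalent to

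$$\sup_R\sum_{k\ge n}\mathbb E_R|r_k|\to0 .\tag{6.1}$$

It implies their weaker condition, in which the absolute value stands outside the expectation.

The function $z$ is excessive. For $h=z$, the left side of (6.1) equals $u_n$. To see this, apply backward induction to the sum over $n\le k<n+T$ and let $T\to\infty$.

**Theorem 6.**

i) Condition (6.1) holds if and only if $\sup_PP^kz\to0$. If $\sup_PP^kz(i)=O(k^{-p})$, then $z_b(i)<\infty$ for $b_k=(k+1)^q$ and every $0<q<p$.

ii) Let $a$ be a rate as in section 3, and let $\sup_PP^kz(i)\le c/a(k)$ for all $k$. If $|s|\le Cz$ and $m\ge1$, then

$$|v_n^s(i)-v(i)|\le\frac{11(1+C)c}{a(m)}\qquad\text{for }n\ge48N(m).$$

iii) For every such rate and every $m\ge1$ there are a model and a state $i$, satisfying the hypothesis of ii) with $c=1$, such that

$$v_n^0(i)-v(i)\ge\frac1{a(m)}\qquad\text{for all }n\le N(m)/20 .$$

**Proof:**

Statement i) follows from corollary 1 with $h=z$, the inequality $y_n\le u_n$, and summation by parts.

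Since $v=v_n^v$ and $|v|\le z$, we have $|v_n^s-v|\le(1+C)u_n$. So ii) follows from theorem 3.

For iii), take the model of theorem 4 ii) for the pair $(u,y)$ and put $r_P=Ph-h$. Thus a unit cost is paid on absorption. In this model absorption is certain under every strategy. Hence $z=h$, $v=-h$ and $v_n^0=u_n-h$. □

In theorem 6 i), $P^kz$ cannot be replaced by the tail $\sum_{n\ge k}P^n|r_P|$ of the stationary strategy itself. Consider a state in which one may either wait with reward $0$, or leave for an absorbing state with reward $1$. All stationary tails vanish from time $1$ on, yet (6.1) fails.

The replacement is possible when the rewards are comparable to an excessive function.

**Corollary 2.**

Suppose that $h/C\le|r_P|\le Ch$ for all $P$, with $h$ excessive and $C$ a constant. Then (6.1) holds in a state if and only if $\sup_P\sum_{k\ge n}P^k|r_P|\to0$ in that state. If the latter tails are $O(n^{-p})$, so are the tails in (6.1).

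**Proof:**

The two tails lie within a factor $C$ of $\hat u_n$ and $\hat y_n$ respectively. Apply corollary 1. □

Take for $h$ the indicator of the complement of an absorbing set. The condition $\hat u_n\to0$ then says that the model is uniformly absorbing in the sense of Feinberg and Piunovskiy (2019). By corollary 1, on a countable state space this property needs to be checked only for the pure stationary strategies, with no assumption on the action sets. Theorems 3, 4 and 5 describe how its rate carries over to all strategies.

## References

Blackwell, D. (1965) Discounted dynamic programming. Ann. Math. Statist. 36, 226–235.

Blackwell, D. (1967) Positive dynamic programming. Proc. Fifth Berkeley Symp. Math. Statist. Probab., vol. 1, 415–418.

Cavazos-Cadena, R. and O. Hernández-Lerma (1992) Equivalence of Lyapunov stability criteria in a class of Markov decision processes. Appl. Math. Optim. 26, 113–137.

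Douc, R., G. Fort, E. Moulines and P. Soulier (2004) Practical drift conditions for subgeometric rates of convergence. Ann. Appl. Probab. 14, 1353–1377.

Dufour, F. and T. Prieto-Rumeau (2023) Absorbing Markov decision processes. arXiv:2309.07059.

Feinberg, E.A. and A.B. Piunovskiy (2019) Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. SIAM J. Control Optim. 57, 163–191.

Van Hee, K.M. and J. van der Wal (1976) Strongly convergent dynamic programming: some results. Eindhoven University of Technology, Memorandum COSOR 76-26 (revised 1977).

Van Hee, K.M. and J. Wessels (1978) Markov decision processes and strongly excessive functions. Stochastic Process. Appl. 8, 59–76.

Hordijk, A. (1974) Dynamic programming and Markov potential theory. Amsterdam, Mathematical Centre Tracts, no. 51.

Ornstein, D. (1969) On the existence of stationary optimal strategies. Proc. Amer. Math. Soc. 20, 563–569.

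Rota, G.-C. and G. Strang (1960) A note on the joint spectral radius. Indag. Math. 22, 379–381.

Veinott, A.F. (1969) Discrete dynamic programming with sensitive discount optimality criteria. Ann. Math. Statist. 40, 1635–1660.

Zhang, Y. and X. Zheng (2024) Further remarks on absorbing Markov decision processes. arXiv:2403.20292.

Zhang, Z., X. Ji and S.S. Du (2022) Horizon-free reinforcement learning in polynomial time: the power of stationary policies. Proc. 35th Conference on Learning Theory.
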